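# How Long Must a Prediction Be? Tight Bounds for Online State Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online state exploration, an algorithm moves through $d$-dimensional space until its state dominates a hidden target. The known learning-augmented algorithms receive a predicted target consisting of $d$ real numbers. This paper asks what can be done with a prediction of $k$ bits. For multi-dimensional knapsack cover, and for subadditive costs in general, we show that the optimal consistency is
$$\Theta\Big(1+\frac{d}{k+1}+\log_+\frac{d}{\log (k+2)}\Big)$$
for all $d$ and $k$. It can be attained together with the optimal robustness $O(d)$. The trade-off has a long plateau: $d$ bits give consistency $(1+o(1))\log_2 d$, and $2^{d^{o(1)}}$ bits give nothing better. No finite prediction gives consistency below 2 when $d\ge2$. For every fixed consistency strictly between 2 and 3, $\Theta(2^d/\sqrt d)$ bits are necessary and sufficient, however many items there are. The plateau disappears when items are divisible.

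**Keywords:** Online Search · Learning-augmented Algorithms · Advice Complexity · Knapsack Cover · Box Covering

## 1 Introduction

A learning-augmented online algorithm is judged by two competitive ratios. Its *consistency* is the ratio under a correct prediction, and its *robustness* is the ratio under an arbitrary one [14,17]. Im, Moseley, Xu and Zhang [12] brought the guess-and-double technique into this model through the *online state exploration problem* (OSEP), where the quantity to be guessed is a vector. Their algorithms are given a prediction of the whole vector.

A predictor is often much coarser than that. A classifier with $2^k$ labels supplies $k$ bits. So does running $2^k$ strategies side by side and keeping the first to finish. In one dimension little is lost, since a few bits that shift the geometric sequence of guesses bring the consistency close to 1 [3]. In $d$ dimensions the prediction must also describe the *shape* of the target, and it is not clear that any number of bits depending only on $d$ can do so.

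> *How many bits of prediction does guess-and-double need in $d$ dimensions, and what does each bit buy?*

We answer this question up to constant factors for every $d$ and $k$, and up to an additive $O(\log\log d)$ when $k\ge d$.

### 1.1 State Exploration with Bounded Predictions

Logarithms are binary, and $\log_+x=\max\{0,\log x\}$. The symbols $\vee$ (*join*) and $\wedge$ denote coordinatewise maximum and minimum.

We recall the model of [12]. States are points of $\mathbb R^d_{\ge0}$, and $\mathbf u$ *dominates* $\mathbf t$, written $\mathbf u\succeq\mathbf t$, if $u_i\ge t_i$ for all $i$. The algorithm starts at $\mathbf 0$. After each move it learns only whether its state dominates the target $\mathbf t$. A move from $\mathbf u$ to $\mathbf v$ costs a distance $\mathsf D(\mathbf u,\mathbf v)$ plus a penalty $\mathsf P(\mathbf u)$. The function $f(\mathbf v)=\mathsf D(\mathbf 0,\mathbf v)$ is monotone with $f(\mathbf 0)=0$, and $\mathsf P(\mathbf u)\le\gamma\max_i f(u_i\mathbf e_i)$. The optimal cost is $f(\mathbf t)$, assumed to be at least 1. We treat $\gamma$ as a constant.

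Call an instance *subadditive* if every ball $K(B)=\{\mathbf v:f(\mathbf v)\le B\}$ is compact and, for all $\mathbf u,\mathbf w\in\mathbb R^d_{\ge0}$,
$$\mathsf D(\mathbf u,\mathbf u+\mathbf w)\le f(\mathbf w)<\infty,\qquad f(\mathbf u+\mathbf w)\le f(\mathbf u)+f(\mathbf w).$$

The only feedback is an instruction to stop, so a deterministic *strategy* is a fixed sequence of states. Following [3], a *$k$-bit algorithm* is a list of at most $2^k$ strategies, and the prediction selects one. The list may depend on the cost function but not on the target. If strategy $s$ pays $\mathrm{ALG}_s(\mathbf t)$, the consistency and robustness are
$$\sup_{\mathbf t}\min_s\frac{\mathrm{ALG}_s(\mathbf t)}{f(\mathbf t)}\qquad\text{and}\qquad\sup_{\mathbf t}\max_s\frac{\mathrm{ALG}_s(\mathbf t)}{f(\mathbf t)}.$$
A randomized algorithm is a random list, with consistency $\sup_{\mathbf t}\mathbb E[\min_s\mathrm{ALG}_s(\mathbf t)]/f(\mathbf t)$. We place no limit on running time.

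**Remark.** Some assumption on moves in several coordinates is needed. Let $f=\|\cdot\|_\infty$. For $\mathbf u\neq\mathbf 0$, let $\mathsf D(\mathbf u,\mathbf v)$ be $\|\mathbf v-\mathbf u\|_1$ if $\mathbf v\succeq\mathbf u$, and $\infty$ otherwise. This satisfies the distance axioms of [12]. Yet every finite list pays at least $dT-O(1)$ on the target $(T,\dots,T)$ as $T\to\infty$, so no finite list has consistency below $d$.

### 1.2 Special Cases and Earlier Work

*Multi-dimensional Knapsack Cover.* This problem, introduced in [12], is our main example. There are $m$ items. Item $j$ has cost $c_j>0$ and coverage vector $\mathbf w_j\in\mathbb R^d_{\ge0}$, and every dimension is covered by some item. The algorithm irrevocably buys copies of items until their total coverage dominates $\mathbf t$. Thus $f(\mathbf t)$ is the cost of a cheapest *bundle* (multiset of items) covering $\mathbf t$. This is a subadditive instance with $\mathsf D(\mathbf u,\mathbf v)=f((\mathbf v-\mathbf u)\vee\mathbf 0)$ and $\gamma=0$.

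The bounds in [12] are a ratio of $ed+e$ without predictions, and consistency $2d$ with robustness $2e^2d$ given a predicted target. We write $\rho(d,k)$ for the best consistency of deterministic $k$-bit algorithms, in the worst case over $d$-dimensional knapsack cover instances.

*Bidding, Line Search and String Guessing.* Predictions of bounded length have been studied for online bidding [3,4] and for search on the line [2], where the unknown is a scalar. When the items are the unit vectors and the targets are binary, knapsack cover is essentially the asymmetric string guessing problem of Boyar et al. [6]. There, ratio $c$ takes about $d/c$ bits, and our $d/k$ lower bound is their counting argument.

*Box Covering and Committees.* Bárány and Lehel [5] proved that every finite set in $\mathbb R^d$ is covered by boundedly many boxes, each spanned by two of its points. The number of boxes needed is $2^{\Theta(2^d)}$ [1,16]. We need a one-sided version with $r$ points per box, over the whole range of $r$. Our lower bounds use the suitable permutations of Dushnik [8] and of Hajnal and Spencer [19]. Our upper bounds use the stable lotteries of Cheng et al. [7] and a rounding idea of Jiang et al. [13].

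### 1.3 Our Contributions

Throughout, let
$$L=\log_+\frac{d}{\log(k+2)}.$$
Our main result (Theorems 2 and 3) is
$$\max\Big\{\frac{d}{4(k+1)},\ L-\log(L+1)-2\Big\}\ \le\ \rho(d,k)\ \le\ L+O\Big(1+\frac d{k+1}\Big).$$
Since $\rho\ge1$, this gives $\rho(d,k)=\Theta(1+d/(k+1)+L)$. The upper bound holds for all subadditive instances, and the lower bound holds for randomized algorithms.

**Table 1.** Optimal consistency for knapsack cover as $d\to\infty$. The constants $\alpha,\epsilon$ lie in $(0,1)$.

| Items | Prediction length | Consistency | Reference |
|---|---|---|---|
| arbitrary | $k\le d/\log d$ | $\Theta(d/(k+1))$ | Theorems 2, 3 |
| arbitrary | $d\le k\le 2^{d^{o(1)}}$ | $(1+o(1))\log d$ | Theorems 2, 3 |
| arbitrary | $k=2^{d^\alpha}$ | $(1-\alpha+o(1))\log d$ | Theorems 2, 3 |
| arbitrary | $\Theta(2^d/\sqrt d)$, necessary and sufficient | $2+\epsilon$ | Theorem 1 |
| arbitrary | any finite $k$ | at least 2 | Theorem 1 |
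| divisible | any $k$ | $\Theta(1+d/(k+1))$ | Theorem 4 |
| $d^2\le m\le2^d$ | $k=d$ | $\Theta(\log\log m)$ | Theorem 5 |

At the price of a constant factor in consistency, the knapsack cover algorithms can be made $8d$-robust, which is optimal up to a constant. For large $d$, a constant number of bits therefore improves both ratios of the pair $(2d,2e^2d)$. This does not conflict with the $\Omega(d)$ consistency bound of [12], whose instance forbids moves in several coordinates.

## 2 Algorithms and Analysis

Section 2.1 reduces the online problem to a covering problem. Section 2.2 treats very long predictions, and Section 2.3 proves the full trade-off.

### 2.1 Algorithmic Intuition and Framework

*Algorithmic Intuition.* Suppose we know that $f(\mathbf t)\le B$. Define the corner $\mathbf g(B)$ by $g_i(B)=\max\{x:f(x\mathbf e_i)\le B\}$. It dominates all of $K(B)$, and $f(\mathbf g(B))\le dB$. A prediction lets us replace this one expensive state by a menu of cheaper ones.

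**Definition 1.** A *$(b,r)$-cover* of $K(B)$ is a list of at most $2^b$ states $\mathbf z$, each with $f(\mathbf z)\le rB$, such that every point of $K(B)$ is dominated by a state in the list.

*Algorithmic Framework.* One part of the prediction shifts the budgets, as in [3]. The other part selects a state from the menu. By repeating states, we may assume that all covers have the same length.

**Algorithm 1.** Exploration from Covers

**Input:** a $(b,r)$-cover of each $K(B)$; parameters $a>1$, $h\in\mathbb N$, $\lambda\in[0,1]$; a prediction $(p,s)$ with $p\in\{0,\dots,h-1\}$.

1. Set $\mathbf u\leftarrow\mathbf 0$.
2. For $j=0,1,2,\dots$, until the target is dominated:
   - set $B_j\leftarrow a^{j+p/h}$, and let $\mathbf z$ be the $s$-th state in the cover of $K(B_j)$;
   - move to $\mathbf u\leftarrow\mathbf u\vee(\mathbf z\wedge\mathbf g(B_j))\vee\mathbf g(\lambda B_j)$.

**Lemma 1.** *Let $R=((r+\lambda d)a+\gamma)/(a-1)$. Algorithm 1 is $a^{1/h}R$-consistent. If $\lambda>0$, it is $(aR/\lambda)$-robust.*

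*Proof.* The increment in round $j$ is dominated by $\mathbf z+\mathbf g(\lambda B_j)$, so its distance cost is at most $(r+\lambda d)B_j$. The resulting state is dominated by $\mathbf g(B_j)$, so the penalty for leaving it is at most $\gamma B_j$. Summing two geometric series, the cost through round $j$ is at most $RB_j$.

Write $\lceil h\log_af(\mathbf t)\rceil=jh+p$ with $0\le p<h$. For this $p$ we have $f(\mathbf t)\le B_j\le a^{1/h}f(\mathbf t)$. Choose $s$ so that the $s$-th state of the cover of $K(B_j)$ dominates $\mathbf t$. Since also $\mathbf g(B_j)\succeq\mathbf t$, the algorithm stops by round $j$.

Under any prediction, the algorithm stops by the first round $j$ with $\lambda B_j\ge f(\mathbf t)$. This round has $B_j\le af(\mathbf t)/\lambda$. For $j=0$ the inequality follows from $B_0<a$ and $f(\mathbf t)\ge1$. ∎

**Corollary 1.** *Suppose all balls have $(b,r)$-covers, where $r\ge1$.*

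*(a) For every integer $h\ge2$, some list of at most $h2^b$ strategies has consistency $r+O((r+\gamma)(\log h)/h)$.*

*(b) Some list of at most $2^b$ strategies is $(8r+2\gamma)$-consistent and $(8+2\gamma)d$-robust.*

*Proof.* For (a), take $a=h$ and $\lambda=0$. For (b), we may assume $r\le d$, because $\{\mathbf g(B)\}$ is a $(0,d)$-cover. Take $a=2$, $h=1$ and $\lambda=r/d$, so that $R=4r+\gamma$. ∎

We build covers by settling some of the coordinates at a time. A *$q$-join* of a set $K$ is a join of at most $q$ of its points. The empty join is $\mathbf 0$.

**Definition 2.** Write $n\xrightarrow{b,\,q}n'$ if every nonempty compact $K\subset\mathbb R^n_{\ge0}$ has a list of at most $2^b$ pairs $(\mathbf z,J)$ with the following properties.

- Each $\mathbf z$ is a $q$-join of $K$, and each $J\subseteq[n]$ has $|J|\le n'$.
- Every $\mathbf t\in K$ is *served* by some pair, meaning that $t_i\le z_i$ for all $i\notin J$.

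We say that such a step uses $b$ bits and $q$ points.

**Observation 1.** *(a) It suffices to verify Definition 2 for finite $K$.*

*(b) If $n\xrightarrow{b,\,q}n'$ and $n'\xrightarrow{b',\,q'}n''$, then $n\xrightarrow{b+b',\,q+q'}n''$.*

*(c) If $d\xrightarrow{b,\,r}0$, then every ball of a $d$-dimensional subadditive instance has a $(b,r)$-cover.*

*Proof.* (a) Represent each join by a tuple of $\lfloor q\rfloor$ points of $K$. The lists of length $\lfloor2^b\rfloor$ then form a compact space, and those serving a given $\mathbf t$ form a closed subset. The finite case shows that these subsets have the finite intersection property.

(b) For each pair $(\mathbf z,J)$, apply the second step to the projection of $K$ onto $J$, padded with zero coordinates if $|J|<n'$. Lift the points used back to $K$ and join them with $\mathbf z$.

(c) A join is dominated by the corresponding sum, and $f$ is monotone and subadditive. ∎

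### 2.2 Warm-Up: Very Long Predictions

Call a set in $\mathbb R^d_{\ge0}$ *$r$-free* if none of its points is dominated by an $r$-join of the others. Let $S(d,r)$ be the largest size of such a set. The unit vectors show that $S(d,r)\ge d$.

**Theorem 1.** *Fix an integer $r\ge2$ and a real $c\in(r,r+1)$. As $d\to\infty$, the least $k$ with $\rho(d,k)\le c$ is $\Theta(\log S(d,r))$. For $r=2$ this is $\Theta(2^d/\sqrt d)$. Moreover, for each $d\ge2$ we have $\rho(d,k)\ge2$ for all $k$, and $\rho(d,k)\to2$ as $k\to\infty$.*

The first lemma is known in the language of suitable permutations and order dimension; see [19], [18, Lemma 5] and [11]. We include the short proofs.

**Lemma 2.** *(a) If $\ell\ge r\ge1$ are integers and $d\ge r2^r\ln(2\ell)$, then $S(d,r)\ge2^\ell$.*

*(b) $\log S(d,2)\le2^d$ for all $d$, and $\log S(d,2)=\Theta(2^d/\sqrt d)$ as $d\to\infty$.*

*Proof.* (a) We first find strings $\sigma_1,\dots,\sigma_d\in\{0,1\}^\ell$ such that every assignment of bits to $r$ positions agrees with some $\sigma_i$. Uniformly random strings fail with probability at most $(2\ell)^r(1-2^{-r})^d<1$, so such strings exist.

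For $x\in\{0,1\}^\ell$, let $p_i(x)$ be the $\ell$-bit integer whose $j$-th most significant bit is 1 exactly when $x_j=\sigma_i(j)$. If $y$ first differs from $x$ at position $j$, and $\sigma_i(j)=x_j$, then $p_i(x)>p_i(y)$. Given at most $r$ strings other than $x$, some $\sigma_i$ agrees with $x$ at all their first positions of difference. So the $2^\ell$ points $\mathbf p(x)$ are distinct and form an $r$-free set.

(b) For the lower bound, index the positions by the $\lfloor d/2\rfloor$-subsets $A\subseteq[d]$ that contain 1, and let $\sigma_i(A)=1$ exactly when $i\in A$. Two distinct such sets intersect, are incomparable, and do not cover $[d]$. Hence every assignment to two positions occurs. The construction in (a) applies with $\ell=\binom{d-1}{\lfloor d/2\rfloor-1}=\Omega(2^d/\sqrt d)$.

For the upper bound, let $P$ be 2-free, and put $A(\mathbf x,\mathbf y)=\{i:x_i>y_i\}$. For $\mathbf x\in P$, let $\mathcal F_{\mathbf x}$ consist of the subsets of $[d]$ that contain $A(\mathbf x,\mathbf y)$ for some $\mathbf y\in P\setminus\{\mathbf x\}$. By 2-freeness, any two members of $\mathcal F_{\mathbf x}$ intersect. Since $A(\mathbf x,\mathbf y)$ and $A(\mathbf y,\mathbf x)$ are disjoint, distinct points have distinct families. So $|P|$ is at most the number of up-closed families on $[d]$. This number is at most $2^{2^d}$, and at most $3^{\binom d{\lfloor d/2\rfloor}}$ by Hansel's theorem [9]. ∎

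The next proof combines linear programming duality with $\epsilon$-nets, as the box-covering proofs in [1,16] do.

**Lemma 3.** *For $r\ge2$ and $S=S(d,r)$, we have $d\xrightarrow{b,\,r}0$ with $b=O(r\log(S+1))$.*

*Proof.* Note that $S\le S(d,2)<\infty$. Let $K$ be finite and let $\nu$ be any distribution on $K$. Among $S+1$ independent draws from $\nu$, some draw is dominated by the join of between 1 and $r$ other draws. There are at most $(S+1)^{r+1}$ choices of the indices involved. By the union bound, independent draws $\mathbf t,\mathbf y_1,\dots,\mathbf y_r$ satisfy
$$\Pr[\mathbf y_1\vee\dots\vee\mathbf y_r\succeq\mathbf t]\ge\epsilon:=(S+1)^{-(r+1)}.$$

Since $\nu$ was arbitrary, the minimax theorem gives a distribution $\mu$ on $r$-joins such that the orthant $\{\mathbf z:\mathbf z\succeq\mathbf t\}$ has mass at least $\epsilon$ for every $\mathbf t\in K$. Such orthants have VC-dimension at most $d$. By the $\epsilon$-net theorem [10], some $O((d/\epsilon)\log(d/\epsilon))$ points in the support of $\mu$ meet every such orthant of mass at least $\epsilon$. Take logarithms and use $d\le S$. ∎

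Conversely, free sets give hard instances.

**Lemma 4.** *Suppose $S(d,r)\ge M$. There are $M$ items of cost 1 in dimension $d$ such that a bundle of at most $r$ items covers $\mathbf w_j$ only if it contains item $j$. On this instance:*

- *every deterministic $k$-bit algorithm with $r2^k<M$ has consistency at least $r+1$;*
- *every randomized $k$-bit algorithm has consistency at least $(r+1)(1-r2^k/M)$.*

*Proof.* Take an $r$-free set of $M$ points. Replacing coordinates by their ranks, we may assume that they are integers. For each point $\mathbf p$, create an item with coverage $(r+1)^{p_i}$ in dimension $i$.

Consider a nonempty bundle of at most $r$ items that omits $\mathbf p$. In some dimension $i$, the exponent $p_i$ exceeds every exponent in the bundle. The bundle's coverage there is at most $r(r+1)^{p_i-1}<(r+1)^{p_i}$.

Each of the $M$ targets $\mathbf w_j$ has optimal cost 1. With its first $r$ purchases, a strategy covers at most $r$ of them. So on all but at most $r2^k$ of these targets, every strategy in the list pays at least $r+1$. This proves the first claim, and a uniformly random target proves the second. ∎

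*Proof of Theorem 1.* Combine Lemma 3 with Corollary 1(a) for a large constant $h$. This gives consistency at most $c$ with $O(\log S(d,r))$ bits. By Lemma 4, $\rho(d,k)<r+1$ forces $k\ge\log(S(d,r)/r)$. Lemma 2(b) evaluates the case $r=2$.

For $d\ge2$ there are arbitrarily large antichains, and antichains are 1-free. Lemma 4 therefore gives $\rho(d,k)\ge2$. For the limit, use Lemma 3 with $r=2$ and let $h\to\infty$ in Corollary 1(a). ∎

### 2.3 Predictions of Every Length

We give the lower bound first and then an algorithm that matches it.

**Lower Bound on Consistency**

**Theorem 2.** *For all $d\ge1$ and $k\ge0$, there is a knapsack cover instance on which every randomized $k$-bit algorithm has consistency at least*
$$\max\Big\{\frac d{4(k+1)},\ L-\log(L+1)-2\Big\}.$$

*Proof.* For the first term we may assume $k+1\le d$. Take the items $\mathbf e_1,\dots,\mathbf e_d$, each of cost 1. Let the target be the indicator vector of a uniformly random $(k+1)$-subset of $[d]$.

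Within cost $d/2$, a strategy raises at most $d/2$ coordinates to 1. It therefore covers the target with probability at most $2^{-(k+1)}$. So with probability at least $1/2$, all $2^k$ strategies pay more than $d/2$, while the optimum is $k+1$.

For the second term, let $r=\lfloor L-\log(L+1)\rfloor-1$. It suffices to prove a lower bound of $r$, and we may assume $r\ge1$. Then
$$d=2^L\log(k+2)\ge(L+1)2^{r+1}\log(k+2)\ge r2^{r+1}\log(k+2).$$
If $k<r$, the first term is already at least $2^{r-1}\ge r$.

If $k\ge r$, put $\ell=k+2r$. Then $\ln(2\ell)\le\ln(6k)\le2\log(k+2)$, so Lemma 2(a) gives $S(d,r)\ge2^\ell$. By Lemma 4, the consistency is at least $(r+1)(1-r4^{-r})\ge r$. ∎

On the first instance, any single strategy pays at least $d$ for one of the targets $\mathbf e_i$. So no deterministic algorithm has robustness below $d$.

**Deterministic Algorithm**

**Theorem 3.** *Every subadditive instance has, for every $k\ge0$, a deterministic $k$-bit algorithm with consistency $L+O(1+d/(k+1))$. It also has one with consistency $O(1+L+d/(k+1))$ and robustness $(8+2\gamma)d$.*

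The cover is built in three phases.

1. Reduce the number of unsettled coordinates to about $k$, using $O(1+d/k)$ points.
2. Halve that number repeatedly, using a single point each time.
3. When about $\frac12\log k$ coordinates remain, finish with two points by Lemma 3.

The first two phases treat the coordinates as voters who rank the points of $K$. The following lemma is the stable lottery theorem of [7] in our notation.

**Lemma 5.** *For every finite nonempty $K\subset\mathbb R^n_{\ge0}$ and integer $q\ge1$, there is a random $q$-join $\mathbf Z$ of $K$ such that*
$$\mathbb E\,|\{i:t_i>Z_i\}|\le \frac n{q+1}\qquad\text{for all }\mathbf t\in K.$$

*Proof.* Draw $\mathbf t,\mathbf y_1,\dots,\mathbf y_q$ independently from any distribution on $K$. By symmetry, $\mathbf t$ is the strict maximum in a given coordinate with probability at most $1/(q+1)$. Sum over the coordinates and apply the minimax theorem. ∎

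In the first phase we cannot afford to name the coordinates where the target exceeds the chosen join. The prediction instead names large blocks that contain no such coordinate. The median rounding below adapts an idea from [13].

**Lemma 6.** *For integers $n\ge1$ and $q\ge7$, we have $n\xrightarrow{4n/q,\ q}\lfloor7n/8\rfloor$.*

*Proof.* Let $K$ be finite, take $\mathbf Z$ from Lemma 5, and let $\tau_i$ be a median of $Z_i$. If $t_i>\tau_i$, then $\Pr[t_i>Z_i]\ge1/2$. Hence each $\mathbf t\in K$ has at most $s=\lfloor2n/(q+1)\rfloor$ coordinates with $t_i>\tau_i$.

Also $\Pr[Z_i\ge\tau_i]\ge1/2$ for every $i$. So some outcome $\mathbf z$ of $\mathbf Z$ has $|G|\ge n/2$, where $G=\{i:z_i\ge\tau_i\}$. If $s=0$, the single pair $(\mathbf z,[n]\setminus G)$ serves all of $K$.

Otherwise, $q\ge7$ gives $|G|\ge2s$. Partition $G$ into $2s$ blocks, each of size at least $\lfloor|G|/(2s)\rfloor\ge n/(8s)$. For each choice of $s$ blocks, list the pair $(\mathbf z,J)$, where $J$ is the complement of their union in $[n]$. Then $|J|\le7n/8$, and there are at most $2^{2s}\le2^{4n/q}$ pairs.

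For any $\mathbf t\in K$, at least $s$ blocks contain no coordinate with $t_i>\tau_i$. On those blocks $t_i\le\tau_i\le z_i$, so $\mathbf t$ is served. ∎

We iterate this step, choosing $q$ so that both the points and the bits form geometric series.

**Lemma 7.** *For integers $1\le n\le d$, we have $d\xrightarrow{n,\ 1040d/n}n$.*

*Proof.* Let $d_0=d$. While $d_j>n$, apply Lemma 6 in dimension $d_j$ with
$$q_j=\big\lceil64\sqrt{d\,d_j}/n\big\rceil,$$
and set $d_{j+1}=\lfloor7d_j/8\rfloor$. Since $\sqrt{d\,d_j}>n$, we have $64\le q_j\le65(d/n)\sqrt{d_j/d}$. Step $j$ uses $4d_j/q_j\le(n/16)\sqrt{d_j/d}$ bits. Finally,
$$\sum_j\sqrt{d_j/d}\le\sum_{j\ge0}(7/8)^{j/2}<16.$$
The claim follows from Observation 1(b). ∎

In the second phase we have enough bits to name the unsettled coordinates exactly.

**Lemma 8.** *For every integer $n\ge1$, we have $n\xrightarrow{5n,\ 1}\lfloor n/2\rfloor$.*

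*Proof.* Let $K$ be finite, and draw $N=9n^3$ independent samples from the lottery of Lemma 5 with $q=1$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the empirical distribution function of a coordinate differs somewhere from the true one by more than $\delta$ with probability at most $2e^{-2N\delta^2}$.

Take $\delta=1/(3n)$. Since $2ne^{-2n}<1$, some sample is accurate to within $\delta$ in all $n$ coordinates. Fix that sample. For each $\mathbf t\in K$, the average of $|\{i:t_i>z_i\}|$ over the sampled points $\mathbf z$ is at most $n/2+1/3$. So for one of them this count is at most $\lfloor n/2\rfloor$.

List every sampled point together with every set $J$ of size at most $\lfloor n/2\rfloor$. This gives at most $9n^32^n\le2^{5n}$ pairs. ∎

**Lemma 9.** *For integers $k\ge44$ and $n\ge0$, we have $d\xrightarrow{k/4,\ q}n$ with*
$$q=\log_+\frac{\min\{d,k\}}{n+1}+O\Big(1+\frac dk\Big).$$

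*Proof.* Let $n_1=\min\{d,\lfloor k/44\rfloor\}$. Lemma 7 reaches dimension $n_1$ with $n_1$ bits and $O(1+d/k)$ points. Then apply Lemma 8 until the dimension is at most $n$.

After $T$ applications the dimension is $\lfloor n_1/2^T\rfloor$. So at most $1+\log_+(n_1/(n+1))$ applications are needed. They use at most $10n_1$ bits, and $11n_1\le k/4$. ∎

*Proof of Theorem 3.* Let $k_0$ be a large absolute constant. If $k<k_0$, both claims follow from Corollary 1(b) applied to the covers $\{\mathbf g(B)\}$.

Suppose $k\ge k_0$, and let $n=\lfloor\frac12\log k\rfloor$. Then $n+1\ge\frac14\log(k+2)$. By Lemmas 3 and 2(b), we can pass from dimension $n$ to dimension 0 with two points and $O(2^n)=O(\sqrt k)$ bits. This is at most $k/4$ bits when $k_0$ is large. Together with Lemma 9 and Observation 1, we obtain $(k/2,r)$-covers of all balls, where
$$r\le\min\{L,\log k\}+O(1+d/k).$$

Corollary 1(b) gives the second claim. For the first, use Corollary 1(a) with $h=2^{\lfloor k/2\rfloor}$. There are at most $2^k$ strategies, and the consistency is
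$$r+O\big((r+\gamma)k2^{-k/2}\big)\le L+O(1+d/k).$$
Here the error term is bounded using $r\le\log k+O(1+d/k)$. ∎

## 3 Applications: Better Results for Structured Costs

The hard instances of Lemma 4 use very many indivisible items. This section shows what each of these two features contributes. In both cases only the third phase of the construction changes.

**Observation 2.** *Let $k\ge44$ and $n\ge0$. Suppose that for every $B\ge1$ and every $J$ with $|J|\le n$, the points of $K(B)$ supported on $J$ are dominated by a list of at most $2^{k/2}$ states, each with $f\le3B$. Then some $k$-bit algorithm has robustness $(8+2\gamma)d$ and consistency*
$$O\Big(1+\frac dk+\log_+\frac{\min\{d,k\}}{n+1}\Big).$$

*Proof.* Setting the coordinates outside $J$ to zero keeps a point in $K(B)$. For each pair $(\mathbf z,J)$ from Lemma 9, join $\mathbf z$ with each state in the list for $J$. This gives a $(k,q+3)$-cover. Apply Corollary 1(b). ∎

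For $k<44$, the upper bounds below follow from Theorem 3.

### 3.1 Divisible Items

If fractions of items can be bought, then $f$ is convex and positively homogeneous. The logarithmic term then vanishes.

**Theorem 4.** *Every subadditive instance with convex, positively homogeneous $f$ has a $k$-bit algorithm with consistency $O(1+d/(k+1))$ and robustness $(8+2\gamma)d$. In the worst case, this consistency is optimal up to a constant factor.*

*Proof.* Let $n=\lfloor k/6\rfloor$ and $|J|\le n$. Among the points of $K(B)$ supported on $J$, let $\mathbf p$ maximize $\prod_{i\in J}p_i$. This is the proportionally fair point, and it is positive on $J$. By first-order optimality, every $\mathbf t\in K(B)$ supported on $J$ satisfies $\sum_{i\in J}t_i/p_i\le|J|$.

Round each $t_i$, $i\in J$, up to $p_i\lceil t_i/p_i\rceil$. The rounded state is dominated by $\mathbf t+\mathbf p$, so it has $f\le2B$. The integers $\lceil t_i/p_i\rceil$ sum to at most $2n$. Hence at most $\binom{3n}n\le2^{k/2}$ rounded states arise, and Observation 2 applies.

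For the lower bound, the first argument in the proof of Theorem 2 holds unchanged for divisible unit vectors. ∎

### 3.2 A Bounded Number of Items

With $m$ indivisible items, $O(d\log(m+1))$ bits give constant consistency. However, $d$ bits do not suffice even when $m=d^2$.

**Theorem 5.** *Knapsack cover with $m$ items has an $8d$-robust $k$-bit algorithm with consistency*
$$O\Big(1+\frac d{k+1}+\log_+\frac{d\log(m+1)}{k+1}\Big).$$
*For $k=d$ and $d^2\le m\le2^d$, the optimal worst-case consistency over instances with at most $m$ items is $\Theta(\log\log m)$, even for randomized algorithms.*

*Proof.* For the upper bound, we apply Observation 2 with $n=\lfloor k/(6\log(m+1))\rfloor$. Its hypothesis is trivial if $n=0$, so assume $n\ge1$.

Call item $j$ *light* if $c_j<B/n$, and *heavy* otherwise. A *pack* of item $j$ consists of $\lceil B/(nc_j)\rceil$ copies. Every pack costs at least $B/n$. A heavy pack is a single copy, and a light pack costs less than $2B/n$.

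Let $\mathbf t\in K(B)$ be supported on $J$, where $|J|\le n$, and take a cheapest bundle covering it. Keep the heavy items. Replace the light part by a cheapest fractional combination of light items with at least the same coverage on $J$. A basic optimal solution of this linear program uses at most $n$ distinct items. Rounding each up to a whole number of packs adds at most $2B$ to the cost.

The resulting bundle covers $\mathbf t$ and costs at most $3B$, so it consists of at most $3n$ packs. There are at most $(m+1)^{3n}\le2^{k/2}$ such bundles. Observation 2 gives the upper bound, which is $O(\log\log m)$ when $k=d$ and $d^2\le m\le 2^d$.

For the lower bound we may assume that $d$ is large. Set
$$\ell=\lfloor\tfrac12\log m\rfloor,\qquad r=\lfloor\tfrac12\log\ell\rfloor,\qquad N=\lceil8d/\ell\rceil\le9d/\ell\le d.$$
Split the dimensions into $N$ blocks, each of size at least
$$\lfloor d/N\rfloor\ge\ell/9-1\ge r2^r\ln(2\ell).$$
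By Lemma 2(a), we can place an instance from Lemma 4 with $2^\ell$ items in each block. Its items have zero coverage outside that block. The total number of items is $N2^\ell\le d\sqrt m\le m$.

Choose one item from each block, uniformly and independently, and let the target be the sum of their vectors. The optimal cost is $N$. Fix a strategy, and consider what it buys within total cost $(r+1)N/2$. In at least $N/2$ blocks it buys at most $r$ items. Since $r\le2^{\ell/2}$, it covers the target with probability at most
$$(r/2^\ell)^{N/2}\le2^{-\ell N/4}\le4^{-d}.$$
So with probability at least $1/2$, all $2^d$ strategies pay more than $(r+1)N/2$. The consistency is therefore at least $(r+1)/4=\Omega(\log\log m)$. ∎

## 4 Conclusion

We have determined, up to constant factors, the value of a $k$-bit prediction in subadditive state exploration. At first, $k$ bits divide the competitive ratio by about $k$. Progress then stalls near $\log d$, and reaching a constant takes exponentially many bits. The number of bits needed for consistency $2+\epsilon$ is nevertheless bounded in terms of $d$ and $\epsilon$ alone.

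Three questions remain. For $k\ge d$, our bounds differ by an additive $\log(L+1)+O(1)$, which comes from the factor $r$ in Lemma 2(a). The joint dependence on $d$, $k$ and $m$ is not fully determined, since we prove Theorem 5 tight only at $k=d$. Finally, our covers come from minimax arguments, and we do not know whether the same trade-off holds when the prediction must be decoded in polynomial time.
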